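# Tiers and Grades: The Worst Case Cost of Simple Due Diligence Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how complex a contract must be when a firm delegates due diligence on an invest or pass decision. Keppo and Li (2025) show that three payment tiers are optimal when there are two states and the agent chooses the accuracy of a binary signal. We keep risk neutrality, limited liability and ex post observable returns, and allow $d$ states and any compact set of costly experiments. For each fixed $d$, with the stake normalized, the worst case additive profit loss from offering at most $K$ grades (report specific payment schedules) is $\Theta(K^{-1/(d-1)})$. This holds even when effort levels are Blackwell ordered. With two states, grades and tiers give the same rates, and the rate improves to $\Theta(K^{-4/3})$ if effort levels are ordered and the highest is optimal. With three or more states this improvement disappears, and the lower bound holds even for sums of arbitrarily many $K$ grade contracts.

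## 1 Introduction

This paper asks how much profit an investment firm gives up by keeping its incentive scheme simple. A principal relies on an agent to research a deal, and observes neither the research nor its findings. The principal needs only one bit of advice: invest or pass. Keppo and Li (2025) show that the contract can be as simple as the decision, with two reports and three payment levels. In their model, however, the agent learns only one bit. An analyst who can review a deal in many ways, and finish with many degrees of conviction, raises a different design problem.

We study that problem with a general information technology. Finer reports do not improve the investment decision, but they help to reward thorough research over cheaper research that leads to similar advice. We measure complexity by the number of *grades*, the payment schedules among which the agent's report selects, and by the number of *tiers*, the distinct amounts that can be paid. Losses are additive and are measured relative to the stake in the deal.

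The paper makes three contributions:

(i) With a fixed number $d$ of states, $K$ grades lose at most $O(K^{-1/(d-1)})$, uniformly over priors, returns, experiments and costs. This is tight for every $d\ge2$, even when more effort always means more information in Blackwell's sense. With two states, order $1/\varepsilon$ tiers are thus sufficient, and in the worst case necessary, for a loss of $\varepsilon$.

(ii) Suppose there are two states, effort is Blackwell ordered, and the highest effort is optimal. Then the worst case loss is $\Theta(K^{-4/3})$, so the required number of tiers falls to order $\varepsilon^{-3/4}$.

(iii) With three or more states, the worst rate already arises with three ordered levels of research, the highest of which is optimal. It persists if the firm uses a scorecard that adds up any number of $K$ grade contracts. With two states, by contrast, sums of three tier contracts reproduce every finite contract.

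To our knowledge, these are the first matching bounds on the menu size of approximately optimal contracts for information acquisition. In the worst case, a loss of $\varepsilon$ requires a report of $(d-1)\log_2(1/\varepsilon)+O_d(1)$ bits, although the decision uses one.

### 1.1 Literature

The paper connects work on incentives for learning with work on the complexity of mechanisms.

**Elicitation and scoring rules.** Simple contracts are exactly optimal under several restrictions on the technology. Zermeño (2011) and Li et al. (2022) obtain V-shaped scoring rules, which have two grades, in one dimensional problems. Papireddygari and Waggoner (2022) show that one schedule per state suffices when the agent either runs a given experiment or learns nothing. Wu (2024) characterizes when cutoff prizes are optimal for location signals. The closest paper is Keppo and Li (2025), whose investment problem and profit objective we adopt. Chen et al. (2023) allow general finite technologies but study online learning. We bound what simplicity costs when no such exact result applies.

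**Menu size and approximation.** Hart and Nisan (2019) introduced menu size for auctions. Quantitative bounds appear in Babaioff et al. (2017), Gonczarowski (2018) and Saxena et al. (2018), and the last two use piecewise linear approximation. Large menus also arise in contracting with private types (Alon et al., 2022) and, generically, in multidimensional screening (Lahr et al., 2026). Our agent has no private information when the contract is offered, so complexity comes from moral hazard alone.

Several of our tools are borrowed. The general upper bound combines the approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975) with the device of mixing in a linear contract (Dütting et al., 2021). The $K^{-4/3}$ upper bound uses the partial coloring lemma of Lovett and Meka (2015), in the spirit of Matoušek's (1996) approximation of zonoids. Its lower bound adapts the Hadamard example from discrepancy theory (Spencer, 1985). The scorecard bound is a quantitative counterpart of the abundance of indecomposable convex functions in dimension two (Johansen, 1974).

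## 2 Model

A principal chooses between a safe return of $1$ and a risky return $v\ge0$ with finite support. There are $d\ge2$ states $\omega$, with a full support prior $p$. In state $\omega$ the return has distribution $f_\omega$. It is observed ex post whether or not the principal invests. Both parties are risk neutral.

**Assumption 1 (Unit stake).** $\mathbb E|v-1|\le1$.

This is a normalization. In general, our upper bounds are multiplied by $\mathbb E|v-1|$.

The agent privately chooses an experiment $\pi$ from a set $\mathcal T$ at cost $c(\pi)\ge0$. She then observes its signal $\sigma$, which is independent of $v$ given the state. We identify experiments with distributions of posteriors, under the weak topology.

**Assumption 2 (Technology).** The set $\mathcal T$ is compact, $c$ is lower semicontinuous, and the uninformative experiment is available at zero cost.

The principal's gross return from $\pi$ is $V(\pi)=\mathbb E_\pi\max\{1,\mathbb E[v\mid\sigma]\}$.

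### 2.1 Contracts

A contract $S$ is a nonempty compact set of payment schedules $r(v)\ge0$. After seeing her signal, the agent selects a schedule and recommends whether to invest. Given the schedule, the recommendation does not affect her pay, and we take it to be truthful. Her expected payment is
$$T(\pi;S)=\mathbb E_\pi\max_{r\in S}\mathbb E[r(v)\mid\sigma].$$
She maximizes $T(\pi;S)-c(\pi)$ and breaks ties in the principal's favor. If $S$ induces $\pi$, the principal earns $\mathrm{Rev}(S)=V(\pi)-T(\pi;S)$. Let $\mathrm{OPT}=\sup_S\mathrm{Rev}(S)$. The *loss* of $S$ is $\mathrm{OPT}-\mathrm{Rev}(S)$.

## 3 Approximately Optimal Contracts

We determine the worst case loss of simple contracts in three nested classes of environments.

**Definition 1 (Grades and tiers).** The *grades* of a contract are its schedules. Its *tiers* are the distinct amounts that appear in them. We write $\mathrm{OPT}_K$ for the supremum of $\mathrm{Rev}$ over contracts with at most $K$ grades.

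**Definition 2 (Ordered effort and full diligence).** An environment is *ordered* if any two experiments in $\mathcal T$ are Blackwell comparable. It is a *full diligence* environment if, in addition, some optimal contract induces the most informative experiment in $\mathcal T$.

The environments of Keppo and Li (2025) are ordered. Their numerical example, where the optimal accuracy is one, has full diligence. Table 1 collects our results.

*Table 1: Worst case value of $\mathrm{OPT}-\mathrm{OPT}_K$, up to factors depending only on $d$.*

| | All environments | Ordered | Full diligence |
|---|---|---|---|
| $d=2$ | $K^{-1}$ | $K^{-1}$ | $K^{-4/3}$ |
| $d\ge3$ | $K^{-1/(d-1)}$ | $K^{-1/(d-1)}$ | $K^{-1/(d-1)}$ |

Assumptions 1 and 2 are maintained throughout. Constants hidden in $O$, $\Omega$, $\lesssim$ and $\gtrsim$ depend only on $d$.

**Theorem 1 (General guarantee).** *In every environment and for every $K\ge1$, some contract with at most $K$ grades and at most $dK+1$ tiers has loss $O(K^{-1/(d-1)})$.*

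The proof (Appendix A.1) has two steps. First, $K$ well chosen schedules reproduce the expected pay of a given contract within $\eta=O(K^{-2/(d-1)})$ under every experiment. Even this small error can cause a large change in effort. The second step therefore gives the agent a share $\sqrt\eta$ of the principal's profit, which deters the changes that are costly to the principal.

### 3.1 Two States

Keppo and Li call a two state environment *symmetric* if the prior is uniform and the two return distributions are mirror images. With symmetry and the monotone likelihood ratio property (MLRP), a single bonus is optimal in their model. These conditions restrict the prior and the returns. With richer signals they do not improve the worst case rate.

**Theorem 2 (Many tiers are necessary).** *For every $K\ge1$ there is an ordered, symmetric, two state environment with MLRP in which every contract with at most $K$ grades, or at most $K$ tiers, has loss $\Omega(1/K)$.*

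In the construction (Appendix B.2), the principal wants an intermediate level of research and faces two threats.

1. **Too little research.** A coarse contract overrewards some beliefs, and a cheaper experiment concentrates on them.
2. **Too much research.** Stronger incentives would deter that deviation, but they attract the agent to a more informative experiment whose added value does not cover its added pay.

In a full diligence environment the second threat is absent, and the rate changes.

**Theorem 3 (Full diligence).** *Let $d=2$ and $K\ge1$.*

*(i) In every full diligence environment, some contract with at most $K$ grades and at most $2K+1$ tiers has loss $O(K^{-4/3})$.*

*(ii) There is a symmetric full diligence environment with MLRP in which every contract with at most $K$ grades, or at most $K$ tiers, has loss $\Omega(K^{-4/3})$.*

To see where the exponent comes from, measure shirking by the fall $\rho$ in the Gini mean difference of the agent's posterior. Along a Blackwell chain, this quantity limits how far the distribution of beliefs can move. Discrepancy theory then lets us place $K$ grades so that rounding errors largely cancel, leaving an incentive error of about $K^{-2}\sqrt\rho$. An additional bonus that costs $\varepsilon$ provides slack of about $\varepsilon\rho$. The slack dominates for $\rho\ge\varepsilon$ when $K^{-2}\sqrt\varepsilon=\varepsilon^2$, that is, when $\varepsilon=K^{-4/3}$. Appendices A.2 and B.3 give the proofs.

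### 3.2 Three or More States

A firm might replace one long rating scale with many short ones.

**Definition 3 (Scorecard).** A *$K$-scorecard* is a finite list of contracts, each with at most $K$ grades. The agent selects one schedule from each and receives the sum.

Scorecards also cover finite lotteries over $K$ grade contracts that are drawn after effort is chosen. With two states, scorecards are fully expressive, and few effort levels imply few grades. Both facts follow from the standard mixture representation of scoring rules (Schervish, 1989).

**Proposition 1.** *Let $d=2$. Every finite contract has the same expected payments as a $2$-scorecard whose components have at most three tiers. If $\mathcal T$ contains $L$ informative experiments, then $\mathrm{OPT}_{L+1}=\mathrm{OPT}$.*

Both conclusions fail once there is a third state.

**Theorem 4 (Limits of scorecards).** *For every $d\ge3$ and $K\ge1$ there is a full diligence environment with $d$ states and three informative experiments in which every $K$-scorecard, and hence every contract with at most $K$ grades, has loss $\Omega(K^{-1/(d-1)})$.*

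The proof (Appendix B.4) builds a linear test that a contract can pass near a belief only if it devotes a separate grade to that belief. One deviation applies the test at many beliefs simultaneously. Since the test is linear, adding contracts that fail it cannot produce one that passes.

## 4 Numerical Example

A small example shows why extra grades help. There are two equally likely states, and the return is $0$ in one and $2$ in the other. The agent has three ordered options:

- no research, at zero cost;
- a quick review, which gives a binary signal of accuracy $0.7$ and costs $0.02$;
- a full review, which costs $0.045$. With probability $1/2$ it is conclusive, and otherwise it gives a binary signal of accuracy $0.6$. The agent knows which case occurred.

**Contracts.** We compare three tier contracts with a three grade contract. Its payments at $(v=0,\,v=2)$ are $(0.24,\,0)$ for "pass", $(0.14,\,0.10)$ for "invest with reservations", and $(0,\,0.16)$ for "invest".

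**Results.** The three grade contract pays $0.12$, $0.14$ and $0.165$ under the three options, so it induces the full review. Appendix C derives the other rows of Table 2.

*Table 2: Three tiers versus three grades.*

| Contract | Review | $V$ | $T$ | $V-T$ |
|---|---|---|---|---|
| Cheapest three tier | Quick | 1.2 | 0.070 | 1.130 |
| Cheapest three tier | Full | 1.3 | 0.188 | 1.112 |
| Three grades, five tiers | Full | 1.3 | 0.165 | 1.135 |

**Interpretation.** A switch of grades at belief $0.5$ discourages doing nothing. A switch at $0.7$ discourages the quick review. A three tier contract must compromise between the two, and a firm restricted to it settles for the quick review.

## 5 Conclusion

For each fixed number of states, we have determined the worst case cost of a short rating scale up to a constant factor. In ordered two state environments, the exponent depends on whether the principal must also guard against excessive research. With more states, shirking alone produces the worst rate.

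The lower bounds use environments that depend on $K$, and we have not optimized the constants. For $d\ge3$ they count grades. The tight rate in terms of distinct payment amounts remains open in that case.

**Managerial implications.** Asking for degrees of conviction can be worthwhile even when the decision is binary, because it lowers the cost of motivating research. When deals are either good or bad, several simple bonuses can be combined to obtain any finite scheme. When deals come in more types, separately scored questions may fail to replace one detailed assessment.

## A Proofs of the Upper Bounds

**Notation.** Fix any full support reference prior $o$ in the simplex $\Delta$. Represent an experiment by the distribution $\pi$ of the posterior $x\in\Delta$ that it would generate under the prior $o$. For a signed measure $\nu$, write $\nu(G)=\int G\,d\nu$. Write $\nu\succeq\nu'$ if $\nu(G)\ge\nu'(G)$ for all continuous convex $G$. On experiments, this is the Blackwell order.

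A schedule $r$ defines a vector $z(r)$ by $z_\omega=(p_\omega/o_\omega)\,\mathbb E_{f_\omega}[r]$. By Bayes' rule,
$$T(\pi;S)=\pi(G),\qquad\text{where } G(x)=\max_{r\in S}z(r)\cdot x .$$
We identify a contract with the convex function $G$. The vectors $z(r)$ form a convex cone $Z\subseteq\mathbb R^d_+$, so nonnegative combinations of contracts are contracts. By Carathéodory's theorem, each vector in $Z$ comes from a schedule with at most $d$ positive payments. Hence $K$ grades need at most $dK+1$ tiers, and it suffices to count grades.

Let $N$ be the contract with the two schedules $(v-1)^+$ and $(1-v)^+$. Then
$$V(\pi)=\mathbb E\min\{v,1\}+\pi(N),\qquad 0\le\pi(N)\le1. \tag{1}$$
The zero contract has loss at most $1$, so we may assume that $K$ is large. If $G$ does at least as well as the zero contract and induces $\pi^*$, then
$$G(o)\le\pi^*(G)\le\pi^*(N)\le1. \tag{2}$$

### A.1 General Environments

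**Lemma 1.** *If a contract has $G(o)\le1$, then at most $K$ of its schedules form a contract $\hat G$ with $0\le\pi(G-\hat G)\lesssim K^{-2/(d-1)}$ for every experiment $\pi$.*

*Proof.* The statement does not depend on $o$, so take $o$ uniform. All vectors of the contract then lie in $[0,d]^d$. Let $\bar z$ be the projection of $z$ on the hyperplane of vectors with zero sum.

Consider the pairs $(x,z)$ in which $z$ is optimal at $x$. The points $x+\bar z$ lie in a bounded part of a $(d-1)$ dimensional affine space. Divide it into at most $K$ cells of diameter $O(K^{-1/(d-1)})$, and keep one pair from each occupied cell. If $(x',z')$ is kept in the cell of $(x,z)$, then $(z-z')\cdot x'\le0$, and so
$$G(x)-\hat G(x)\le(z-z')\cdot x\le(\bar z-\bar z')\cdot(x-x')\le\tfrac14\,|(x+\bar z)-(x'+\bar z')|^2 .\qquad\blacksquare$$

*Proof of Theorem 1.* Let $G$ induce $\pi^*$ and satisfy (2). Take $\hat G$ from Lemma 1, with error at most $\alpha^2$, where $0<\alpha<1$ and $\alpha\lesssim K^{-1/(d-1)}$. The contract $G'=(1-\alpha)\hat G+\alpha N$ has at most $2K$ grades.

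Put $P(\pi)=\pi(N-G)$. Under $G'$, the agent's utility from $\pi$ is
$$\pi(G)-c(\pi)+\alpha P(\pi)$$
minus an error in $[0,\alpha^2]$. Since $\pi^*$ maximizes $\pi(G)-c(\pi)$, every best response $\pi$ to $G'$ has $P(\pi)\ge P(\pi^*)-\alpha$. As $P(\pi^*)\le1$,
$$\pi(N-G')\ge(1-\alpha)P(\pi)\ge P(\pi^*)-2\alpha .$$
By (1), $\mathrm{Rev}(G')\ge\mathrm{Rev}(G)-2\alpha$. Choose $G$ within $\alpha$ of optimal, and replace $K$ by $\lfloor K/2\rfloor$. $\blacksquare$

### A.2 Full Diligence with Two States

Identify a belief with the probability $x\in[0,1]$ of state $2$. Define
$$C_\pi(t)=\int(x-t)^+d\pi(x),\qquad\Gamma(\pi)=\pi(C_\pi).$$
Then $\pi\succeq\pi'$ if and only if $C_\pi\ge C_{\pi'}$. The number $\Gamma(\pi)\in[0,1]$ is half the Gini mean difference, and it is continuous in $\pi$.

**Lemma 2.** *If $\pi\succeq\pi'$ and $F=C_\pi-C_{\pi'}$, then*
$$\Gamma(\pi)-\Gamma(\pi')=(\pi+\pi')(F)\ge\int F'(t)^2\,dt .$$

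*Proof.* Equal means imply $\pi(C_{\pi'})=\pi'(C_\pi)$, which gives the identity. The function $F$ is nonnegative, vanishes outside $(0,1)$, and has distributional second derivative $\pi-\pi'$. Integrating by parts, $\int (F')^2=(\pi'-\pi)(F)\le(\pi+\pi')(F)$. $\blacksquare$

We use the following consequence of Theorem 4 of Lovett and Meka (2015). It follows by compactness as their approximation parameter tends to zero.

**Partial coloring lemma.** *Let $a_1,\dots,a_M\in\mathbb R^m$ and $\lambda_1,\dots,\lambda_M\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le m/16$. Then some $y\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|y\cdot a_i|\le\lambda_i|a_i|$ for all $i$, where $|a_i|$ is the Euclidean norm.*

Let $\mathcal T$ be ordered, with most informative element $\pi^*$, and put $\varepsilon=K^{-4/3}$. Call $\Gamma(\pi^*)-\Gamma(\pi)$ the *depth* of $\pi$. Let $j(\pi)$ be the least integer $j\ge0$ such that the depth is at most $2^j\varepsilon$. Note that $j(\pi)=O(\log K)$.

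**Lemma 3.** *For every finitely supported probability measure $w$ on $[0,1]$, there is a probability measure $\hat w$ on $[0,1]$ with the same mean and at most $K$ atoms such that*
$$|(\hat w-w)(C_\pi)|\lesssim2^{3j(\pi)/4}\varepsilon^2\qquad\text{for all }\pi\in\mathcal T .$$

*Proof.* Suppose $w$ has $n>K$ atoms. We remove a constant fraction of them and iterate.

**Local perturbations.** Group the atoms into $\lfloor n/3\rfloor$ consecutive triples. Discard the triples whose mass exceeds $12/n$ or which span an interval longer than $12/n$. For large $K$, there remain $m\ge n/7$ triples, spanning disjoint intervals $I_1,\dots,I_m$.

Let $\varphi_i$ be a nonzero signed measure on triple $i$ with zero mass and zero first moment. Scale it to be as large as possible subject to $|\varphi_i|\le w$. For $y\in[-1,1]^m$, the measure $w+\sum_i y_i\varphi_i$ is a probability measure with the same mean as $w$. For each $i$, one of the choices $y_i=\pm1$ removes an atom.

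Put $e(\pi)=(\varphi_i(C_\pi))_{i\le m}$. For $F=C_\pi-C_{\pi'}$ we have $|\varphi_i(F)|\le w(I_i)\int_{I_i}|F'|$. The Cauchy–Schwarz inequality and Lemma 2 give
$$|e(\pi)-e(\pi')|^2\lesssim n^{-3}\,|\Gamma(\pi)-\Gamma(\pi')|\qquad\text{for }\pi,\pi'\in\mathcal T. \tag{3}$$

**Choosing the signs.** For each of the $O(\log K)$ values of $j$, cut $[0,2^j\varepsilon]$ into $m_j=\lceil m/(200(j+1)^2)\rceil$ equal intervals. These form generation $0$. Bisect repeatedly to obtain generations $1,\dots,k_0$. For each interval that contains the depth of some experiment, choose one such experiment as its representative. Impose the following constraints.

- For a representative $\pi$ in generation $0$, require $y\cdot e(\pi)=0$.
- For a representative $\pi$ in generation $k\ge1$, whose parent interval has representative $\pi'$, require $|y\cdot(e(\pi)-e(\pi'))|\le5\sqrt k\,|e(\pi)-e(\pi')|$.

For large $K$ and any $k_0$,
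$$\sum_jm_j\sum_{k\ge0}2^ke^{-25k/16}\le2\sum_jm_j\le \frac m{60}+O(\log K)\le\frac m{16}.$$
So the partial coloring lemma provides a solution $y$. Given $\pi$, put $j=j(\pi)$ and follow the nested intervals containing its depth. By (3),
$$|y\cdot e(\pi)|\lesssim\sum_{k\ge1}\sqrt k\left(\frac{2^j\varepsilon}{n^3\,2^k\,m_j}\right)^{1/2}\lesssim(j+1)\,2^{j/2}\,\frac{\sqrt\varepsilon}{n^2}. \tag{4}$$
Here we choose $k_0$ large enough to absorb the last step, from the final representative to $\pi$. This is possible by (3) and $|y|\le\sqrt m$.

**Iteration.** Either $y$ or $-y$ removes at least $m/4\ge n/28$ atoms, and both satisfy (4). Repeat until at most $K$ atoms remain. The successive values of $n$ decrease geometrically and exceed $K$, so $\sum n^{-2}\lesssim K^{-2}$. Finally, $K^{-2}\sqrt\varepsilon=\varepsilon^2$ and $j+1\lesssim2^{j/4}$. $\blacksquare$

*Proof of Theorem 3(i).* Let $G$ be an optimal contract that induces $\pi^*$. By (2) and Lemma 1, a finite subset of its schedules forms a contract $G_0$ with $0\le\pi(G-G_0)\le\varepsilon^2$ for all $\pi$.

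**A family of feasible contracts.** Let $z^-$ and $z^+$ be the first and last linear pieces of $G_0$. If they differ, the numbers $o_1(z_1^--z_1^+)$ and $o_2(z_2^+-z_2^-)$ lie in $(0,1]$ and do not depend on $o$. Choose $o$ proportional to them. Then
$$z_1^--z_1^+=z_2^+-z_2^-=W\le2 .$$
If $G_0$ is affine, put $W=0$. For a nonnegative measure $\nu$ on $[0,1]$, define
$$G_\nu(x)=z_1^-(1-x)+z_2^-x+2W\int(x-t)^+d\nu(t).$$
Then $G_0=G_w$ for a finitely supported probability measure $w$ with mean $1/2$. Moreover, $\pi(G_\nu)$ equals a constant plus $2W\nu(C_\pi)$.

Suppose $\int t\,d\nu\le1/2$ and $\int(1-t)\,d\nu\le1/2$. Then $G_\nu$ is a maximum of lines whose vectors lie in the axis parallel rectangle with corners $z^-$ and $z^+$. This rectangle lies in the cone spanned by $z^-$ and $z^+$, and hence in $Z$. So $G_\nu$ is a contract, and its expected payment is always at most $o_1z_1^-+o_2z_2^+\le2$.

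**A bonus against shirking.** For each value $j\ge1$ taken by $j(\cdot)$, let $\pi_j$ be the most informative experiment of depth at least $2^{j-1}\varepsilon$. It exists because $\mathcal T$ is compact, while $\Gamma$ is continuous and, by Lemma 2, strictly increasing along $\mathcal T$. Let
$$\nu=\tfrac1{24}\sum_j2^{-j/4}(\pi^*+\pi_j).$$
Its mass is below $1/2$, so $G_\nu$ is a contract. If $j(\pi)=j\ge1$, then $\pi\preceq\pi_j$, and Lemma 2 gives $(\pi^*+\pi_j)(C_{\pi^*}-C_\pi)\ge2^{j-1}\varepsilon$. Hence, for every $\pi\in\mathcal T$,
$$\nu(C_{\pi^*}-C_\pi)\ge(2^{3j(\pi)/4}-1)\,\varepsilon/48. \tag{5}$$

**The contract.** Take $\hat w$ from Lemma 3. Lemma 1, applied to $G_\nu/2$, gives a $K$ grade approximation $\hat G_\nu\le G_\nu$ with error $O(K^{-2})$. For a large absolute constant $A$, offer
$$G'=G_{\hat w}+A\varepsilon\,\hat G_\nu+\varepsilon N .$$
This function has at most $2K$ kinks, so it needs at most $2K+1$ grades. The error in Lemma 3 and the gain in (5) both enter payments with the factor $2W$. For large $A$ we therefore have
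$$(\pi^*-\pi)(G'-G)\ge\varepsilon\,\big(V(\pi^*)-V(\pi)\big)-O(\varepsilon^2)\qquad\text{for all }\pi\in\mathcal T .$$
If $\pi$ is a best response to $G'$, then
$$(\pi^*-\pi)(G')\le c(\pi^*)-c(\pi)\le(\pi^*-\pi)(G).$$
Together these inequalities give $V(\pi)\ge V(\pi^*)-O(\varepsilon)$. Since $\pi\preceq\pi^*$, the payment satisfies $\pi(G')\le\pi^*(G')\le\pi^*(G)+O(\varepsilon)$. The loss is thus $O(\varepsilon)$, and rescaling $K$ completes the proof. $\blacksquare$

## B Proofs of the Lower Bounds

### B.1 A Common Construction

Let $p=o$ be uniform. In state $\omega$ the return is $v_\omega$ with certainty, where $0=v_1<\dots<v_{d-1}\le1/10$ and $v_d=3/2$. Assumption 1 holds and $Z=\mathbb R^d_+$. Also $V(\pi)=1+\pi(u)$, where $u(x)=(\sum_\omega x_\omega v_\omega-1)^+$. The function $u$ vanishes on
$$B=\{x\in\Delta:\ |x_\omega-1/d|\le1/(5d)\text{ for all }\omega\}.$$

Let $s_\gamma$ be the symmetric signal of accuracy $\gamma$. It has $d$ equally likely posteriors, each putting $\gamma$ on one state and dividing the rest equally. With $\delta_x$ denoting a point mass, define
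$$s=s_{0.9},\qquad R=s-\delta_o,\qquad\beta=6s_{0.75}-5s .$$
The signed measure $\beta$ has mass one and mean $o$.

A *pattern* $g$ is a maximum of finitely many affine functions, each with values in $[-1,1]$ on $\Delta$. Given a pattern, put $\kappa=1/(300d)$ and
$$G^*(x)=\kappa\max\{x_1,\dots,x_d,\ 0.65+g(x)/20\},\qquad P(\nu)=\nu(u-G^*).$$
Then $G^*$ is a contract bounded by $\kappa$. It equals $\kappa(0.65+g/20)$ on $B$, and $s_\gamma(G^*)=\kappa\gamma$ for $\gamma\ge0.7$. We need four facts, in which $\ge$ between measures means setwise domination.

**(F1)** *For every contract $G$, $\beta(G)\ge0=\beta(G^*)$.* Each posterior of $s_{0.75}$ is coordinatewise at least $5/6$ times the corresponding posterior of $s$, and payments are nonnegative.

**(F2)** *We have $\beta\preceq\delta_o$. Hence an experiment $\pi\ge as$ satisfies $\pi-\beta\succeq aR$.* To see the first claim, subtract an affine function so that a given convex $G$ has $G\ge0=G(o)$. Each posterior of $s_{0.75}$ is a mixture of $o$ and the corresponding posterior of $s$, with weight at most $5/6$ on the latter. So $\beta(G)\le0$.

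**(F3)** *An experiment $\pi\ge s/2$ has $P(\pi-\beta)\ge P(\pi)\ge49\kappa$.* Indeed, $s(u)\ge1/(3d)=100\kappa$ and $\beta(u)\le u(o)=0$.

**(F4)** *An experiment $\pi$ supported in the convex hull of the posteriors of $s$ has $\pi\preceq s$, and so $\pi-\beta\preceq6R$.* This hull is a simplex, and it contains $B$ in its relative interior.

**Lemma 4.** *Let $\pi_0,\dots,\pi_M$ be finitely supported, pairwise comparable experiments with $\pi_0\ge s/2$ and all $\pi_j\ge s/3$. Let $\mathcal G$ be a class of contracts and let $0<\lambda\le\kappa$. Suppose that*

*(a) $\pi_i-\pi_j\preceq R/48$ for all $i,j$;*

*(b) $P(\pi_j)\le P(\pi_0)-\lambda$ for all $j\ge1$;*

*(c) if $G\in\mathcal G$ and $D=G-G^*$ satisfies $\pi_j(D)\le\pi_0(D)$ for all $j$, then $\pi_0(D)\ge\lambda$.*

*Then there is an ordered environment in which an optimal contract induces $\pi_0$ and every contract in $\mathcal G$ has loss at least $\lambda$. Its experiments are the $\pi_j$, at most $M$ experiments below all of them, and $\delta_o$.*

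*Proof.* For $j\ge1$ add $\pi_j'=(15\pi_j+\beta)/16$. This is an experiment because $15\pi_j\ge5s$. By (F2), $\pi_j-\pi_j'\succeq R/48$, so (a) gives $\pi_j'\preceq\pi_i$ for all $i$. Together with $\delta_o$, these experiments form an ordered set.

Set $c(\pi)=\pi(G^*)-G^*(o)$, which is nonnegative and weakly increasing in informativeness. Under $G^*$ the agent is indifferent among all experiments, so $\mathrm{OPT}\ge1+P(\pi_0)$. Under any contract $G$ she maximizes $\pi(D)$, where $D=G-G^*$. There are three cases.

**Case 1: $G$ induces some $\pi_j'$ or $\delta_o$.** Even without payments, (b) and (F3) give
$$\mathrm{Rev}(G)-1\le\tfrac{15}{16}\big(P(\pi_0)+\kappa\big)\le P(\pi_0)-\kappa .$$

**Case 2: $G$ induces $\pi_j$ with $j\ge1$.** Comparison with $\pi_j'$ gives $\pi_j(D)\ge\beta(D)$, and $\beta(D)\ge0$ by (F1). So $\mathrm{Rev}(G)-1\le P(\pi_j)\le P(\pi_0)-\lambda$.

**Case 3: $G$ induces $\pi_0$.** Then $\mathrm{Rev}(G)-1=P(\pi_0)-\pi_0(D)$. For $G\in\mathcal G$, this is at most $P(\pi_0)-\lambda$ by (c).

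The cheapest contract making $\pi_0$ a best response solves a finite linear program, with one schedule for each signal of $\pi_0$. By Cases 1 and 2 it is optimal and induces $\pi_0$. $\blacksquare$

The next lemma turns a cycle of experiments into a descending chain. Only the steps that add information count toward the length $\rho$ of the cycle.

**Lemma 5.** *Let $\mathcal G$ be a class of contracts closed under positive scaling. Let $\mu_0,\dots,\mu_M$ be finitely supported experiments on $B$, and put $\mu_{M+1}=\mu_0$. Suppose that, for some $\rho\in(0,1]$ and $\eta>0$,*

*(a) $\mu_j-\mu_{j-1}\preceq b_jR$ for $1\le j\le M+1$, where $b_j\ge0$ and $\sum_jb_j\le\rho$;*

*(b) every $G\in\mathcal G$ with $G(o)\le40$ has $\max_j(\mu_j-\mu_0)(G-g)\ge\eta$.*

*Then there is a full diligence environment with at most $2M+1$ informative experiments in which every contract in $\mathcal G$ has loss $\Omega(\min\{\rho,\eta/\rho\})$.*

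*Proof.* Put $\theta=1/1000$, $a_j=\rho+2(b_1+\dots+b_j)\le3\rho$, and
$$\pi_0=\tfrac12(s+\mu_0),\qquad\pi_j=\pi_0+\theta\,[\mu_j-\mu_0-a_j(\pi_0-\beta)]\quad(1\le j\le M).$$
These are experiments with $\pi_j\ge s/3$. Since $\pi_0-\beta\succeq R/2$, we have $\pi_0\succeq\pi_1\succeq\dots\succeq\pi_M$. We check the three conditions of Lemma 4.

First, going around the cycle gives $\mu_i-\mu_j\preceq\rho R$ for all $i,j$. By (F4), $\pi_i-\pi_j\preceq19\theta R\preceq R/48$.

Second, $P(\mu_j-\mu_0)=(\mu_0-\mu_j)(G^*)\le\kappa\rho$. By (F3), $P(\pi_0)-P(\pi_j)\ge48\theta\kappa\rho$.

Third, let $G$ and $D$ be as in Lemma 4(c), and suppose $\pi_0(D)\le\kappa$. Then $G(o)\le\pi_0(G)\le2\kappa$, so hypothesis (b) applies to $20G/\kappa$. For some $j\ge1$,
$$\kappa\eta/20\le(\mu_j-\mu_0)(D)\le a_j(\pi_0-\beta)(D)\le a_j\pi_0(D).$$
Thus $\pi_0(D)\ge\kappa\eta/(60\rho)$. Lemma 4 applies with $\lambda\gtrsim\min\{\rho,\eta/\rho\}$. $\blacksquare$

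**The case of two states.** Here $B=[0.4,0.6]$ and $C_R\ge0.15$ on $B$. So a signed measure $\nu$ on $B$ with zero mass and zero first moment satisfies
$$\pm\nu\preceq7\,\|C_\nu\|_\infty\,R. \tag{6}$$

There are only two returns. Two schedules with the same payment at the low return are therefore ranked, and a contract with $K$ tiers has at most $K$ undominated grades. It suffices to treat grades.

All posteriors used below lie in $[0.1,0.9]$. We may therefore redefine the states so that $f_1=(0.9,0.1)$ and $f_2=(0.1,0.9)$, and read $x$ as the posterior probability of the high return. This preserves payments, values and the Blackwell order. The resulting environment is symmetric, has full support and satisfies MLRP.

### B.2 Ordered Environments with Two States

*Proof of Theorem 2.* Put $h=1/(20K)$ and $t_i=0.4+ih$ for $0\le i\le4K$. Let $U$ be uniform on this grid. Let the pattern $g$ interpolate $(x-1/2)^2$ linearly on the grid, and extend it linearly outside $B$.

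**Perturbations.** For a function $G$, let $Q_G$ be the polynomial of degree at most two that agrees with $G$ at $0.4$, $0.5$ and $0.6$. With $M=4K+1$, define signed measures by
$$\nu_i(G)=G(t_i)-Q_G(t_i)\quad(0\le i<M),\qquad\nu_M=-\frac1M\sum_{i<M}\nu_i .$$
They vanish on affine functions, on $u$ and on $G^*$. Also $\nu_0=\nu_{4K}=0$. By (6), $\pm(\nu_j-\nu_{j-1})\preceq b_jR$, with $b_j\lesssim h$ for $j<M$ and $b_M\lesssim1$. Hence $a_j=1+2(b_1+\dots+b_j)$ is bounded by an absolute constant.

Define
$$\pi_0=\tfrac12s+\tfrac18s_{0.75}+\tfrac18U+\tfrac1{12}(\delta_{0.4}+\delta_{0.5}+\delta_{0.6}),\qquad\psi=\tfrac12(\delta_{0.4}+\delta_{0.6})-\delta_{0.5}.$$
We have $\psi(u)=0$ and $\psi(G^*)=\kappa/2000$. Put
$$A=P(\pi_0-\beta)/\psi(G^*),\qquad\phi=\pi_0-\beta+A\psi .$$
Then $0<A\lesssim1$, $P(\phi)=0$ and
$$R/2\preceq\pi_0-\beta\preceq\phi\preceq(6+A)R .$$
Thus $\phi$ adds information without changing profit under $G^*$.

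**The experiments.** For $1\le j\le M$, let
$$\pi_j^\pm=\pi_0+\theta\,\big[\nu_j-(\pi_0-\beta)/K\pm a_j\phi\big].$$
The negative part of the bracket is at most an absolute constant times $\pi_0$. So for a small absolute constant $\theta>0$, these are experiments that dominate $s/3$ setwise and satisfy Lemma 4(a). The choice of $a_j$ gives
$$\pi_M^-\preceq\dots\preceq\pi_1^-\preceq\pi_0\preceq\pi_1^+\preceq\dots\preceq\pi_M^+ .$$
By (F3), $P(\pi_j^\pm)\le P(\pi_0)-49\theta\kappa/K$. This is Lemma 4(b).

**The cost of $K$ grades.** Let $G$ have at most $K$ grades, and put $D=G-G^*$ and $X=(\pi_0-\beta)(D)$. By (F1), $X\le\pi_0(D)$. The constraints in Lemma 4(c) read
$$\nu_j(G)+a_j|\phi(D)|\le X/K\qquad(1\le j\le M). \tag{7}$$
We show that they imply $X\gtrsim1/K$. We may assume $X\le\kappa$.

Taking $j=4K$ gives $|\phi(D)|\le X$. Hence $A\psi(D)=\phi(D)-X\ge-2\kappa$. Since $A\psi(G^*)\ge49\kappa$, it follows that $\psi(G)\ge\psi(G^*)/2$. So the quadratic coefficient of $Q_G$, which is $100\,\psi(G)$, is bounded below by a positive absolute constant.

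By (7), the numbers $\nu_0(G),\dots,\nu_{4K}(G)$ are at most $X/K$, and their average is at least $-X/K$. Their average absolute value is therefore at most $3X/K$.

On the other hand, $G$ has fewer than $K$ kinks. It is thus affine on at least $K$ of the $2K$ intervals $[t_{2i-2},t_{2i}]$. On each such interval, the second difference of $G-Q_G$ has absolute value $\Omega(h^2)$. So the average absolute value is $\Omega(h^2)$, and $X\gtrsim Kh^2\gtrsim1/K$. Lemma 4 applies with $\lambda\gtrsim1/K$. $\blacksquare$

### B.3 Full Diligence with Two States

*Proof of Theorem 3(ii).* Let $q$ be the least power of two with $n=q^3\ge2K$. Put $h=1/(10n)$ and define sites $t_i=0.4+(2i-1)h$ for $1\le i\le n$. Use the pattern $g(x)=\frac1n\sum_i|x-t_i|$. For a set $I$ of sites, let
$$\mu_I=\frac1n\sum_{i\in I}\delta_{t_i}+\frac1{2n}\sum_{i\notin I}(\delta_{t_i-h}+\delta_{t_i+h}).$$
Enlarging $I$ makes this experiment less informative. The average $\mu_0=(\mu_I+\mu_{I^c})/2$ does not depend on $I$.

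**The cycle.** Divide the sites into $q$ groups of size $q^2$, and fix a Hadamard matrix of order $q^2$. By its signs, each row splits every group into two classes, one of which may be empty. This gives a list of $2q$ classes for each row.

For each row, make two rounds. In the first, $I$ grows from the empty set to the full set, one class at a time. The second visits the complements of those sets in reverse order. The cycle starts at $\mu_0$, runs through all $2q^2$ rounds, and returns to $\mu_0$.

Steps within a round add no information, so we take $b_j=0$ for them. Each of the other $2q^2+1$ steps changes $C_\mu$ by at most $h/(2n)$. By (6),
$$\sum_jb_j\le\frac{7(2q^2+1)}{20\,q^6}\le q^{-4}.$$

**Detecting a coarse contract.** Let $G$ have at most $K$ grades, and put $D=G-g$ and
$$y_i=\tfrac12D(t_i-h)+\tfrac12D(t_i+h)-D(t_i).$$
Then $\mu_I(D)=\mu_\emptyset(D)-\frac1n\sum_{i\in I}y_i$. If $G$ has no kink in $(t_i-h,t_i+h)$, then $y_i=-h/n$. Since $G$ has fewer than $n/2$ kinks, this holds at half or more of the sites in some group.

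On that group, the vector $y$ has Euclidean norm at least $qh/(\sqrt2\,n)$. By orthogonality, its inner product with some row of the Hadamard matrix is at least this large in absolute value. One of the two corresponding classes then has $|\sum y_i|\ge qh/(3n)$.

Consequently, two consecutive values of $\mu_I(D)$ differ by at least $qh/(3n^2)$. One of them differs from $\mu_0(D)$ by at least half of this amount. The cycle also visits the complementary set, where the difference has the opposite sign. Hence
$$\max_j(\mu_j-\mu_0)(D)\ge\frac{qh}{6n^2}=\frac{q^{-8}}{60}.$$
Lemma 5 with $\rho=q^{-4}$ and $\eta=q^{-8}/60$ gives a loss of $\Omega(q^{-4})=\Omega(K^{-4/3})$. $\blacksquare$

### B.4 Three or More States

*Proof of Theorem 4.* Put $m=d-1\ge2$. Let $\xi_i$ be the $i$th unit vector minus $o$, and define
$$\Sigma=\operatorname{conv}\{\xi_1,\dots,\xi_d\},\qquad\Sigma_i=\operatorname{conv}\{\xi_j,2\xi_j:j\ne i\}.$$
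On vectors with zero sum, let $\tau(x)=\max_i(-d\,x_i)$. Then $\Sigma=\{\tau\le1\}$. On each $\Sigma_i$, the function $\tau$ is linear and at least $1$.

Let $0<h\le1/(20d)$, to be fixed later. Choose a set $Y$ of $\Omega(h^{-m})$ beliefs, at pairwise distances at least $(d+4)h$, such that $y+2h\Sigma\subseteq B$ for all $y\in Y$.

**A local test.** The *Jensen gap* of $G$ on a polytope is the average of $G$ over the vertices minus the value of $G$ at their average. Let $J_y(G)$ be the sum of the gaps on $y+h\Sigma$ and on the $d$ polytopes $y+h\Sigma_i$. Define
$$L_y(G)=\frac1d\sum_jG(y+2h\xi_j)-G(y)-10d\,J_y(G).$$
This is a signed measure on $y+2h\Sigma$. It has total variation $O(1)$ and vanishes on affine functions.

We claim that if $G$ is convex and the affine function $\ell$ supports $G$ at $y$, then
$$G-\ell\ge L_y(G)\quad\text{on the boundary of }y+2h\Sigma. \tag{8}$$
To prove this, normalize $y=0$, $h=1$ and $\ell=0$, and write $J=J_y(G)$. The gap on $\Sigma$ gives $0\le G(\xi_j)\le dJ$. Let $\ell_i$ support $G$ at the average of the vertices of $\Sigma_i$. The gap on $\Sigma_i$ gives $0\le G-\ell_i\le2dJ$ at each of these vertices. Hence $\ell_i(\xi_j)\in[-2dJ,dJ]$ for $j\ne i$.

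Since $d\ge3$, for any $j$ and $k$ we can choose $i\notin\{j,k\}$. Then
$$|G(2\xi_j)-G(2\xi_k)|\le2\,|\ell_i(\xi_j)-\ell_i(\xi_k)|+2dJ\le8dJ .$$
On the facet of $2\Sigma$ opposite to $2\xi_i$, it follows that
$$G\ge\ell_i\ge\min_{j\ne i}\ell_i(2\xi_j)\ge\frac1d\sum_jG(2\xi_j)-10dJ .$$
This proves (8).

**Scorecards fail the test.** Let $G$ have at most $K$ grades and $G(o)=1$. Its vectors lie in $[0,d]^d$, so its gradients along $\Delta$ are $O(1)$ and $L_y(G)\lesssim h$. Let $Y_+=\{y\in Y:L_y(G)>0\}$. For $y\in Y_+$, let $\ell_y$ be a linear piece of $G$ that is optimal at $y$.

For distinct $y,y'\in Y_+$, the segment from $y$ to $y'$ leaves $y+2h\Sigma$ within distance $2h$. By (8) and convexity,
$$(G-\ell_y)(y')\ge L_y(G)\,|y-y'|/(2h).$$
The left side and its counterpart with $y$ and $y'$ exchanged sum to $(\nabla\ell_{y'}-\nabla\ell_y)\cdot(y'-y)$. Therefore
$$|\nabla\ell_y-\nabla\ell_{y'}|\ge\frac{L_y(G)+L_{y'}(G)}{2h}.$$
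In particular, the pieces $\ell_y$ are distinct, so $|Y_+|\le K$. Moreover, the $m$ dimensional balls with centers $\nabla\ell_y$ and radii $L_y(G)/(2h)$ have disjoint interiors and lie in a set of diameter $O(1)$. Thus $\sum_{y\in Y_+}(L_y(G)/h)^m\lesssim1$. By Hölder's inequality and scaling, every contract with at most $K$ grades satisfies
$$\sum_{y\in Y}L_y(G)\lesssim h\,K^{1-1/m}\,G(o).$$

Both sides are additive in $G$, so the same bound holds for every $K$-scorecard. Let $\bar L$ be the average of the $L_y$. A $K$-scorecard with $G(o)\le40$ then has
$$\bar L(G)\lesssim h^2\,(hK^{1/m})^{m-1}.$$
Since $m\ge2$, taking $h$ to be a small constant multiple of $K^{-1/m}$ ensures $\bar L(G)\le h^2/6$.

**A pattern that passes the test.** Let
$$g(x)=\tfrac13\max_{y\in Y}\big\{2y\cdot x-|y|^2+h\,(\tau(x-y)-h)^+\big\}.$$
For $x\in y+2h\Sigma$, the term indexed by $y$ is at least $|x|^2-4h^2$. Any other point of $Y$ is at some distance $t\ge(d+2)h$ from $x$, so its term is at most $|x|^2-t^2+hdt\le|x|^2-4h^2$. Hence the term indexed by $y$ attains the maximum on $y+2h\Sigma$. It follows that $J_y(g)=0$ and $L_y(g)=h^2/3$. Every $K$-scorecard with $G(o)\le40$ therefore has
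$$-\bar L(G-g)\ge h^2/6 .$$

**The experiments.** The positive and negative parts of $\bar L$ have the same mass and the same barycenter. Multiply both by a constant $\theta\in(0,1]$, depending only on $d$, so that their mass is at most $1/2$. Add the same atom to each to obtain probability measures $\mu_0$ and $\mu_1$ with mean $o$ and $\mu_1-\mu_0=-\theta\bar L$. The atom lies in $B$, because $B$ is convex and symmetric about $o$.

Finally, take any convex $G$ and subtract an affine function so that $G\ge0=G(o)$. Then $G\le d\,R(G)$ on the simplex in (F4). So $G$ has Lipschitz constant $O(R(G))$ on $B$, and $|\bar L(G)|\lesssim h\,R(G)$. Thus $\pm(\mu_1-\mu_0)\preceq AhR$ for a constant $A$ depending only on $d$.

Reducing the constant in $h$ if necessary, apply Lemma 5 with $M=1$, $\rho=2Ah\le1$ and $\eta=\theta h^2/6$. The environment has three informative experiments, and every $K$-scorecard has loss $\Omega(h)=\Omega(K^{-1/(d-1)})$. $\blacksquare$

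## C Additional Proofs

*Proof of Proposition 1.* With two states, $Z$ is spanned by payments on a return with the lowest likelihood ratio and on a return with the highest. So each schedule can be replaced by one that pays amounts $(a_k,b_k)$ on these two returns only. Delete redundant schedules and order the remaining $n$ so that $a_k$ decreases and $b_k$ increases. The ratios $(a_k-a_{k+1})/(b_{k+1}-b_k)$ then increase. If the two returns have posterior probabilities $q_1$ and $q_2$, we obtain
$$\max_k\{a_kq_1+b_kq_2\}=a_nq_1+b_1q_2+\sum_{k<n}\max\{(a_k-a_{k+1})q_1,\ (b_{k+1}-b_k)q_2\}.$$
This is the required scorecard.

For the second claim, fix a finite contract and the experiment it induces. Drop the term $a_nq_1+b_1q_2$, which does not affect incentives. Minimize the expected payment over nonnegative weights on the other terms, subject to the $L$ incentive constraints. A basic optimal solution has at most $L$ positive weights, and hence at most $L$ kinks and $L+1$ grades. Its profit is at least that of the original contract. By Theorem 1, finite contracts approach $\mathrm{OPT}$. $\blacksquare$

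**Calculations for Table 2.** Let $E_t$ be the contract with schedules $(2t,0)$ and $(0,2-2t)$. Up to a fixed schedule, which only adds cost, every two grade contract is $kE_t$ for some $k\ge0$ and $t\in[0,1]$. A three tier contract with three nonredundant grades has schedules $(k,0)$, $(kt,kt)$ and $(0,k)$, and equals $\frac k2(E_t+E_{1-t})$. The experiments are symmetric, so it suffices to consider $kE_t$ with $t\ge1/2$.

Its expected payments under no research, the quick review and the full review are $kT_0$, $kT_1$ and $kT_2$, where
$$T_0=t,\qquad T_1=\max\{0.7,t\},\qquad T_2=\tfrac12+\tfrac12\max\{0.6,t\}.$$
Inducing the quick review requires $k(T_1-T_0)\ge0.02$. The cheapest solution is $t=1/2$ and $k=0.1$. It pays $0.07$ and also deters the full review.

For given $t<1$, the cheapest way to induce the full review pays
$$\max\left\{\frac{0.045\,T_2}{T_2-T_0},\ \frac{0.025\,T_2}{T_2-T_1}\right\}.$$
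The first term increases in $t$, and the second is nonincreasing on $[0.5,0.7]$. They meet at $t=43/70$, where the payment is $113/600\approx0.188$.
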